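# The Group Fairness Criteria under Which Thresholding Is Bayes-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Many fair classification methods estimate the probability of a positive label and apply one threshold per protected group. This design is known to be Bayes-optimal under several fairness measures and suboptimal under a few others. We determine the boundary.

When protected groups may overlap, every criterion defined by confusion matrices, linear or not, exact or approximate, falls into one of two cases. If it always permits correcting false negatives and false positives in some fixed proportion, then thresholding is optimal for every distribution. Otherwise, there is a problem in which every optimal fair classifier misclassifies almost everyone in a subgroup whose labels are perfectly predictable. Among continuous parity metrics, the first case contains essentially only demographic parity, equality of opportunity, predictive equality, and the one-parameter family joining them.

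For disjoint groups more metrics are compatible with thresholding, and we characterize these too. Balanced accuracy is essentially the only linear performance metric that works for all costs. With three or more classes and overlapping groups, only demographic parity and its variants remain among symmetric analytic metrics.

## 1 Introduction

A standard way to build a fair classifier is to learn a score and then choose a threshold for each protected group. The method needs one training run, and it never prefers a less qualified person to a more qualified member of the same group. Its justification is that the most accurate fair classifier often has this form.

This has been proved one family of measures at a time, beginning with [4, 12]. Zeng, Dobriban and Cheng [18] unified four measures through the Neyman–Pearson lemma and based their FairBayes algorithm on the result. The measures are demographic parity, equality of opportunity, predictive equality and overall accuracy equality. As defined in [18], the last equalizes *balanced accuracy*, or equivalently the Youden index $\mathrm{TPR}-\mathrm{FPR}$. On the other hand, thresholding can be suboptimal under equalized odds [7] and predictive parity [1, 19]. These results leave open which criteria make thresholding optimal, and how badly it can fail under the others.

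Failure can be complete, even for a measure on the list above.

**Example 1.1.** Two binary protected attributes define four subgroups $00,01,10,11$, with masses $0.40,0.25,0.25,0.10$. Half of each subgroup has label one. The features are useless in subgroup $00$ and determine the label in the other three. We require equal balanced accuracy across each attribute.

Let $J_a$ be the Youden index in subgroup $a$ and $J$ the overall index, so that the accuracy is $(1+J)/2$. Since $J_{00}=0$, the constraints give
$$0.25J_{01}=0.65J,\qquad 0.25J_{01}+0.10J_{11}=0.35J,$$
and the same equations for $J_{10}$. Hence $J_{11}=-3J$. The optimum is $J=1/3$, with $J_{01}=J_{10}=13/15$ and $J_{11}=-1$. Every optimal fair classifier is wrong on every member of subgroup $11$.

In this paper, we show that with overlapping groups this behavior is the only alternative to thresholding. Our contributions are the following.

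- **A dichotomy for all criteria.** A criterion either tolerates one fixed way of correcting errors, in which case thresholding is always optimal, or it can force almost total misclassification of a subgroup (Theorem 4.3). No convexity or smoothness is assumed.
- **Linearity is necessary.** A continuous metric whose parity always admits optimal thresholding must be a function of the base rate and one fixed nonnegative combination of true and false positives (Corollary 4.4).
- **Disjoint groups.** We give a necessary and sufficient condition for every continuous metric and every cost (Theorem 5.1). For performance metrics and all costs, it reduces to two explicit properties (Theorem 5.2). Table 1 records the answer for standard metrics.
- **Multi-class labels.** With at least three classes, only the distribution of predictions and the base rates may enter a symmetric analytic metric (Theorem E.1).

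## 2 Related Literature

Sufficient conditions for thresholding appear in [4, 12, 18, 20]. Closest to our work, Wilms and Heitz [15] study fairness scores built from one linear utility of the decision subjects. They show that optimal rules accept either above or below a threshold, and accept above it when acceptance benefits both classes. The positive half of Theorem 4.3 is a version of the exchange argument behind these results. Our contribution is the converse, over all criteria.

Hardt, Price and Srebro [7] introduced the ROC picture that we use, and observed that equalized odds can require points below a group's ROC curve. Predictive parity and sufficiency are analyzed in [1, 2, 19], and the first and last of these exhibit optimal rules that reverse the order within a group. Preserving that order is advocated in [10]. Deliberate degradation of a group is discussed as "levelling down" in [13].

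Overlapping groups are studied in [3, 8, 16, 17]. For linear or linear-fractional constraints, [3, 16, 17] describe optimal rules through Lagrange multipliers. Such descriptions allow the coefficient of the score to vanish or change sign. We determine when this can be forced. Our model of overlapping comparisons follows [16].

Condition (B) in Theorem 5.2 is related to the constant baseline property of [6]. Optimal multi-class rules under demographic parity are known [5, 21]. To our knowledge, the converse in Theorem E.1 is new.

## 3 Preliminaries and Notation

We observe a feature $X$, a label $Y\in\{0,1\}$, and a finite-valued variable $A$ that records all protected attributes. The values of $A$ are *cells*, and a *group* is a set of cells. Let $\eta_a(x)=P(Y=1\mid X=x,A=a)$. Every cell has a base rate $P(Y=1\mid A=a)$ in $(0,1)$. A classifier $f$ predicts $\widehat Y=1$ with probability $f(x,a)$.

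**Definition 3.1 (Thresholding rule).** A thresholding rule is a classifier
$$f(x,a)=I(\eta_a(x)>t_a)+\tau_a I(\eta_a(x)=t_a),\qquad t_a,\tau_a\in[0,1].$$

The *confusion vector* of a group $G$ is $\theta_G(f)=(\mathrm{TP},\mathrm{FP},\mathrm{FN},\mathrm{TN})$, where $\mathrm{TP}=P(A\in G,\widehat Y=1,Y=1)$, and so on. Given costs $c_a\in(0,1)$, the risk is
$$R(f)=\sum_a\big[c_a\,\mathrm{FP}_a+(1-c_a)\,\mathrm{FN}_a\big].$$
The common cost $c_a=1/2$ gives half the misclassification rate. Write $\mathcal P=(0,\infty)^4$.

**Definition 3.2 (Criterion).** A criterion is a set $\mathcal C$ of $k$-tuples of confusion vectors that is invariant under multiplication by positive scalars and equals the closure of $\mathcal C\cap\mathcal P^k$.

Taking the closure fixes a convention for ratios such as $0/0$. A *metric* is a continuous, scale-invariant map $m:\mathcal P\to\mathbb R^n$. Its *$\delta$-parity* criterion is the closure of $\{(\theta,\theta'):\|m(\theta)-m(\theta')\|\le\delta\}$. Definition 3.2 also covers ratio constraints, one-sided guarantees, and measures that depend on relative group sizes.

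**Definition 3.3 (Problem).** A problem consists of a distribution, costs, and a finite list of *comparisons* $(G_1,\dots,G_k)$. A classifier is *fair* if $(\theta_{G_1}(f),\dots,\theta_{G_k}(f))\in\mathcal C$ for every comparison. *Thresholding is optimal* if, for every fair classifier, some fair thresholding rule has no larger risk.

The attainable confusion vectors form a compact set. Thus a fair Bayes-optimal classifier exists whenever a fair classifier does.

**Notation.** For a vector $e$, let $e^{(i)}$ be the $k$-tuple with $e$ in position $i$ and zeros elsewhere. Distances between confusion vectors or tuples use the $\ell_1$ norm. The positive confusion vectors that beat both constant classifiers at cost $c$ form the open convex cone
$$\mathcal O_c=\Big\{\theta\in\mathcal P:\ \frac{\mathrm{TP}}{\mathrm{TP}+\mathrm{FP}}>c>\frac{\mathrm{FN}}{\mathrm{FN}+\mathrm{TN}}\Big\}.$$

## 4 Fair Bayes-Optimal Classifiers for Overlapping Groups

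For $\alpha\in[0,1]$, let
$$d_\alpha=\big(1-\alpha,\ -\alpha,\ -(1-\alpha),\ \alpha\big).$$
Adding $d_\alpha$ corrects false negatives and false positives in the proportion $(1-\alpha):\alpha$. It leaves $\alpha\,\mathrm{TP}+(1-\alpha)\,\mathrm{FP}$ unchanged.

**Definition 4.1.** A criterion *tolerates* $\alpha$ if $\Theta+t\,d_\alpha^{(i)}\in\mathcal C$ whenever $\Theta\in\mathcal C$, $i\le k$, $t\ge0$, and the resulting entries are nonnegative.

We also need a mild condition to work with a single prescribed cost. Let $e_q=(q,1-q,-q,-(1-q))$. This is the effect of accepting a unit mass of previously rejected people with base rate $q$.

**Definition 4.2.** Let $\mathcal K\subseteq\mathcal P$ be an open convex cone. A vector $e$ is *blocked in* $\mathcal K$ if $\Theta+te^{(i)}\in\mathcal K^k\setminus\mathcal C$ for some $\Theta\in\mathcal C\cap\mathcal K^k$, $i\le k$ and $t>0$. The criterion is *two-sided at* $c$ if $e_q$ and $-e_q$ are both blocked in $\mathcal O_c$ for a dense set of $q\in(0,1)$.

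Thus a two-sided criterion can be violated both by accepting more people and by accepting fewer.

**Theorem 4.3 (Dichotomy).** *Every criterion satisfies exactly one of the following.*

1. *It tolerates some $\alpha\in[0,1]$. Then thresholding is optimal in every problem. Moreover, every fair classifier can be replaced by a fair thresholding rule that increases neither type of error in any cell.*
2. *It tolerates no $\alpha$. Then, for every $\varepsilon\in(0,1/2)$, there is a feasible problem with binary $X$ and a cell in which $Y=X$, such that every fair Bayes-optimal classifier has accuracy below $\varepsilon$ in that cell. No thresholding rule is optimal in this problem.*

*If the criterion is two-sided at $c$, the problem in case 2 can be chosen with all costs equal to $c$.*

For parity criteria, the first case can be described completely.

**Corollary 4.4.** *Fix $c\in(0,1)$, and let $m$ be a metric that is not a function of the base rate alone on $\mathcal O_c$. The following are equivalent.*

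*(a) Under exact parity of $m$, thresholding is optimal in every problem with common cost $c$.*

*(b) For some constant $\alpha\in[0,1]$ and some function $\phi$, the value of $m$ on a group $G$ is*
$$\phi\Big(P(Y=1\mid G),\ \ \alpha P(\widehat Y=1,Y=1\mid G)+(1-\alpha)P(\widehat Y=1,Y=0\mid G)\Big).\tag{1}$$

*If (b) holds, thresholding is optimal for every $\delta\ge0$ and all costs. If (b) fails, then for each $\varepsilon$ a single problem with cost $c$ exhibits case 2 of Theorem 4.3 for all sufficiently small $\delta\ge0$.*

The values $\alpha=1,\tfrac12,0$ give equality of opportunity, demographic parity and predictive equality.

**Remark 4.5.** Natural invariances single out these three values. A metric as in the corollary can have the form (1) for only one $\alpha$. Exchanging the two labels maps $d_\alpha$ to $d_{1-\alpha}$, so a criterion that treats the labels symmetrically must have $\alpha=1/2$. If instead $m$ depends only on $(\mathrm{FPR},\mathrm{TPR})$, then $\alpha\in\{0,1\}$. Indeed, for any other $\alpha$ the direction of $d_\alpha$ in these coordinates varies with the base rate, which would make $m$ constant.

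**Remark 4.6.** Failure does not require a small tolerance. Consider equalized odds, with both rate gaps at most $\delta<1$. Take two groups with base rate $c$, true positive rates differing by exactly $\delta$, and a small common false positive rate. This pair blocks $\pm e_q$ and every $d_\alpha$ with $\alpha<1$ in $\mathcal O_c$. Exchanging the roles of the two rates blocks $d_1$. So case 2 holds for every $\delta<1$ and every common cost.

The reason for the rigidity is that one cell can belong to many groups. Unless all of them trade true positives against false positives at the same rate, their constraints can pin the cell's confusion vector to a single point. If every nonzero change of predictions is blocked in $\mathcal O_c$, then Lemma B.2 approximately forces *any* attainable confusion vector on a cell. This is the case for exact parity of balanced accuracy, of $F_1$, and of positive predictive value.

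## 5 Fair Bayes-Optimal Classifiers for Disjoint Groups

We now take the setting of [18]. The groups are the cells, and there is a common cost $c$. Write $z=(u,v)=(\mathrm{FPR},\mathrm{TPR})$. The constant classifiers are $\mathbf 0=(0,0)$ and $\mathbf 1=(1,1)$. A group with base rate $\pi$ has conditional risk
$$R_\pi(z)=c(1-\pi)u+(1-c)\pi(1-v).$$

In this section, $m_\pi(z)$ is real-valued and continuous on $(0,1)\times[0,1]^2$. A classifier is fair if the metric values of any two groups differ by at most $\delta$. We call $m$ *thresholdable at* $c$ if thresholding is optimal for every distribution, every number of groups and every $\delta\ge0$.

For one group, let $Z$ be the set of attainable points $z$. Let $\Gamma\subseteq Z$ be the ROC curve, that is, the set attained by thresholding rules. Define
$$\Omega_\pi=\{z:R_\pi(z)<\min(R_\pi(\mathbf 0),R_\pi(\mathbf 1))\},\qquad I_c^0=\bigcup_\pi m_\pi(\Omega_\pi),\qquad I_c=\overline{I_c^0}.$$
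Each $\Omega_\pi$ is convex and contains $(0,1)$, so $I_c^0$ and $I_c$ are intervals.

**Theorem 5.1.** *For every $c\in(0,1)$, the following are equivalent.*

*(a) The metric is thresholdable at $c$.*

*(b) Thresholding is optimal whenever there are two groups, $\delta=0$, and $X$ takes at most four values.*

*(c) For every $\pi$, every ROC curve $\Gamma$, and every $z\in Z$ with $m_\pi(z)\in I_c$, some $w\in\Gamma$ has $m_\pi(w)=m_\pi(z)$ and $R_\pi(w)\le R_\pi(z)$.*

Condition (b) involves finitely many real variables. For a semialgebraic metric with rational coefficients, the Tarski–Seidenberg theorem therefore computes the set of costs at which it is thresholdable. When these conditions hold, a one-dimensional search finds the optimum for any number of groups. Each group takes its best thresholding rule with metric in $[\ell,\ell+\delta]$, and the total risk is minimized over $\ell$.

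Call $m$ a *performance metric* if it is strictly increasing in $v$ and strictly decreasing in $u$.

**Theorem 5.2.** *A performance metric is thresholdable at every cost if and only if both of the following hold.*

- **(B)** *There is a constant $m_0$ with $m_\pi(\mathbf 0)=m_\pi(\mathbf 1)=m_0$ for all $\pi$.*
- **(C)** *Each $m_\pi$ is quasi-concave on every segment joining the left edge of the unit square to its top edge.*

*The conditions remain sufficient if $m$ is only weakly monotone.*

Condition (B) says that accepting everyone and rejecting everyone always receive the same score. Condition (C) says that a lottery between two equally risky classifiers, both better than the constants, never scores below both.

A performance metric that is affine in $z$ satisfies (B) exactly when it equals $m_0+\beta(\pi)(v-u)$ with $\beta(\pi)>0$. Up to this rescaling, the fourth measure in [18] is therefore the only linear performance metric that is thresholdable at all costs.

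## 6 Standard Fairness Measures

Table 1 applies the theorems to common metrics. Each entry is the exact set of common costs at which thresholding is always optimal. The entries are proved in Appendix D.

**Table 1.** Costs at which parity of a metric always admits an optimal thresholding rule.

| Metric | Disjoint groups | Overlapping groups |
|---|---|---|
| Acceptance rate, TPR, FPR | all | all |
| Average odds, $(\mathrm{TPR}+\mathrm{FPR})/2$ | all | none |
| Balanced accuracy, Cohen's $\kappa$, G-mean | all | none |
| $F_1$ score | $c\ge1/2$ | none |
| Accuracy | $c=1/2$ | none |
| Matthews correlation | none | none |

## 7 Summary and Discussion

We have characterized the fairness criteria under which group-wise thresholding is Bayes-optimal. With overlapping groups, the linear structure used by the Neyman–Pearson approach is necessary for parity metrics, and the relevant weights must be fixed and nonnegative. With disjoint groups there are further nonlinear examples, including Cohen's $\kappa$ and the G-mean.

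Our results concern population optima when the protected attributes are available at prediction time. The general construction for Theorem 4.3 may use many groups, and the affected cell may be small. Example 1.1 shows that two binary attributes can suffice. It remains open to classify the compatible metrics for a fixed pattern of overlaps, and to remove symmetry from the multi-class theorem.

## Appendix A. ROC Geometry and the Neyman–Pearson Lemma

Fix a cell. We use the following standard consequences of the Neyman–Pearson lemma [11], [9, Section 3.2].

- **(F1)** The set $Z$ is compact and convex, contains the diagonal, and is invariant under $z\mapsto\mathbf 1-z$.
- **(F2)** The curve $\Gamma$ consists of the boundary points of $Z$ with $v\ge u$. Equivalently, it consists of the points that maximize $\lambda_1v-\lambda_0u$ over $Z$ for some $\lambda_0,\lambda_1\ge0$, not both zero.
- **(F3)** For $z\in Z$, the set $\Gamma_z=\{w\in\Gamma:R_\pi(w)\le R_\pi(z)\}$ is compact and connected. This holds because risk is convex in the acceptance rate along $\Gamma$.
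- **(F4)** A concave polygonal arc from $\mathbf 0$ to $\mathbf 1$ in the square, with $n$ edges, is the ROC curve of an $n$-valued feature at any base rate. The edge vectors give the class-conditional probabilities.

**Lemma A.1.** *Let $z\in Z$. Then $\Gamma$ meets (i) every ray from $z$ along which $u$ is nonincreasing and $v$ is nondecreasing, and (ii) every segment from $z$ to the left or top edge of the square.*

*Proof.* Take the last point of $Z$ on the ray or segment. It is a boundary point of $Z$. If $z$ is on or above the diagonal, so is this point. Otherwise, the ray or segment reaches the diagonal, which lies in $Z$, and does not return below it. In both cases (F2) applies. ∎

## Appendix B. Proofs of Theorem 4.3 and Corollary 4.4

Since criteria are invariant under scaling, we may describe populations by finite measures and normalize at the end. A cell is *featureless* if $X$ is constant on it.

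### B.1 Forcing a confusion vector

**Lemma B.1.** *Let $\theta$ be a confusion vector, and let $E$ be a nonempty compact set of vectors blocked in $\mathcal K$. There are $\rho>0$ and finitely many pairs $(\Theta_l,i_l)$, with $\Theta_l\in\mathcal C$ and $\Theta_l-\theta^{(i_l)}\in\mathcal K^k$, such that*
$$\max_l\ \operatorname{dist}\big(\Theta_l+e^{(i_l)},\,\mathcal C\big)>\rho\qquad\text{for all }e\in E.\tag{2}$$

*Proof.* Fix $e\in E$, and take $\Theta,i,t$ from Definition 4.2. The segment from $\Theta$ to $\Theta+te^{(i)}$ lies in $\mathcal K^k$. Let $\Theta'$ be its last point in the closed set $\mathcal C$. For small $s>0$,
$$\Theta'+se^{(i)}\notin\mathcal C,\qquad \Theta'-s\theta^{(i)}\in\mathcal K^k.$$
Thus $\Theta''=\Theta'/s$ lies in $\mathcal C$, with $\Theta''+e^{(i)}\notin\mathcal C$ and $\Theta''-\theta^{(i)}\in\mathcal K^k$.

The same pair $(\Theta'',i)$ works on a neighborhood of $e$. Choose a finite subcover of $E$. The left side of (2) is then continuous and positive on $E$, so it has a positive minimum. ∎

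Suppose a cell $a$ has vector $\theta$ under a reference classifier $f_0$. Each pair $(\Theta_l,i_l)$ defines a *test* of this cell, built in two steps.

1. For each of the $k$ components $H$ of $\Theta_l-\theta^{(i_l)}$, add an *anchor* made of two new featureless cells. The first has positive mass $H_{\mathrm{TP}}$ and negative mass $H_{\mathrm{FP}}$, and $f_0$ accepts it. The second has positive mass $H_{\mathrm{FN}}$ and negative mass $H_{\mathrm{TN}}$, and $f_0$ rejects it.
2. Add the comparison whose groups are the $k$ anchors, with cell $a$ adjoined to group $i_l$.

Under $f_0$, this comparison has tuple $\Theta_l\in\mathcal C$. The *drift* of a test under $f$ is the sum of $\|\theta_b(f)-\theta_b(f_0)\|_1$ over its anchor cells $b$. By (2),
$$\text{if $f$ passes every test with drift at most $\rho$, then }\ \theta_a(f)-\theta\notin E.\tag{3}$$

Repeating each test makes it too costly to move all the anchors.

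**Lemma B.2.** *Let $\mathcal K$ be $\mathcal P$ or $\mathcal O_c$. Consider a problem with a fair classifier $f_0$. For each cell $a$, let $E_a$ be a compact, possibly empty, set of vectors blocked in $\mathcal K$. One can add featureless cells and comparisons, and extend $f_0$, so that:*

1. *$f_0$ is fair and minimizes the unconstrained risk on every new cell;*
2. *every fair $f$ with $R(f)\le R(f_0)$ has $\theta_a(f)-\theta_a(f_0)\notin E_a$ for every original cell $a$.*

*If $\mathcal K=\mathcal O_c$, all new cells can have cost $c$.*

*Proof.* Apply Lemma B.1 to each original cell with $E_a\ne\emptyset$, and let $\rho$ be the smallest resulting radius. Give each accepted anchor cell a cost below its base rate, and each rejected anchor cell a cost above its base rate. If $\mathcal K=\mathcal O_c$, the cost $c$ has this property.

On an anchor cell $b$, both the excess risk over $f_0$ and the change of the confusion vector are proportional to the change in acceptance probability. Hence some $\mu>0$ makes this excess risk at least $\mu\|\theta_b(f)-\theta_b(f_0)\|_1$ on all anchor cells.

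Let $S$ be the total mass of the original cells. Add $N\ge S/(\mu\rho)$ copies of every test, each with its own anchors. Property 1 is immediate.

Now let $f$ be fair with $R(f)\le R(f_0)$. It saves at most $S$ on the original cells, so its excess risk on all anchors is at most $S$. Therefore every test has a copy with drift at most $S/(N\mu)\le\rho$. Applying (3) to these copies proves property 2. ∎

### B.2 Proof of Theorem 4.3

**Case 1.** Suppose $\mathcal C$ tolerates $\alpha$, and let $f$ be fair. By Lemma A.1(i), each cell has a thresholding rule with vector $\theta_a(f)+s_ad_\alpha$, where $s_a\ge0$. Neither type of error increases. Each group's vector changes by a nonnegative multiple of $d_\alpha$. Applying Definition 4.1 to the $k$ positions in turn shows that every comparison still holds.

**Case 2.** We first check that $\mathcal C$ tolerates $\alpha$ whenever $d_\alpha$ is not blocked in $\mathcal P$. Let $\Theta\in\mathcal C$ and $t>0$ satisfy $\Theta+td_\alpha^{(i)}\ge0$. Choose $\Theta_n\in\mathcal C\cap\mathcal P^k$ converging to $\Theta$. For $0<t'<t$ and large $n$, the tuple $\Theta_n+t'd_\alpha^{(i)}$ is positive, and hence lies in $\mathcal C$. Letting $n\to\infty$ and then $t'\to t$ proves the claim. Thus, in case 2, every $d_\alpha$ is blocked in $\mathcal P$.

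Start with one *target* cell. It has $Y=X$ and unit mass on each label. Let $f_0$ always be wrong there, so that $\theta=(0,1,1,0)$. The classifiers with accuracy at least $\varepsilon$ on the target have vectors in $\theta+E$, where
$$E=\{(x,-y,-x,y):\ x,y\in[0,1],\ x+y\ge2\varepsilon\}.$$
Each element of $E$ equals $(x+y)\,d_{y/(x+y)}$, and so is blocked in $\mathcal P$.

Lemma B.2 gives a problem in which $f_0$ is fair and every optimal fair classifier has accuracy below $\varepsilon$ on the target. A thresholding rule has accuracy at least $1/2$ there, so none is optimal.

**A common cost.** Suppose also that $\mathcal C$ is two-sided at $c$, and let $Q$ be the dense set of base rates in Definition 4.2. Apply Lemma B.1 to $\theta$ and $E$ with $\mathcal K=\mathcal P$, and add just one copy of each test to the target. Split each anchor cell into two featureless cells whose base rates lie in $Q$. This is possible because its base rate lies between two elements of $Q$. Give all cells cost $c$. Each test now has $4k$ anchor cells, and (3) still holds.

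On an anchor cell $b$ with base rate $q$ and mass $w$, every deviation from $f_0$ has the form $te_q$ with $|t|\le w$. The compact set
$$E_b=\{te_q:\ \rho/(8k)\le|t|\le w\}$$
consists of vectors blocked in $\mathcal O_c$. Apply Lemma B.2 with $\mathcal K=\mathcal O_c$, using these sets for the anchor cells and the empty set for the target.

All costs in the resulting problem equal $c$. Since $\|e_q\|_1=2$, every fair $f$ with $R(f)\le R(f_0)$ has drift at most $\rho$ on each original test. By (3), its accuracy on the target is below $\varepsilon$. ∎

### B.3 Proof of Corollary 4.4

The linear forms $\mathrm{TP}+\mathrm{FN}$, $\mathrm{FP}+\mathrm{TN}$ and $\alpha\mathrm{TP}+(1-\alpha)\mathrm{FP}$ have common kernel $\mathbb Rd_\alpha$. By scale invariance, (1) therefore holds exactly when $m$ is constant along $d_\alpha$ in $\mathcal P$. In that case $d_\alpha$ is not blocked for any $\delta$-parity criterion, and case 1 of Theorem 4.3 applies.

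Suppose (b) fails. Pairs of the form $(\theta,\theta)$ then show that exact parity blocks every $d_\alpha$ in $\mathcal P$.

Exact parity is also two-sided at $c$. If $e_q$ or $-e_q$ is not blocked in $\mathcal O_c$, then $m$ is constant along $e_q$ there. If this happened for two values of $q$, then $m$ would be constant on each convex slice of $\mathcal O_c$ with fixed label masses. This contradicts the hypothesis. Hence case 2 holds with common cost $c$, and (a) fails.

Finally, take every radius in the construction smaller than all entries of the corresponding anchor vectors. The comparisons used in (3) then have positive confusion vectors. Consider the compact set of classifiers with $R(f)\le R(f_0)$ and target accuracy at least $\varepsilon$. The proof shows that each of them violates exact parity in a comparison with positive vectors. By continuity and a finite subcover, there is $\delta_0>0$ such that each violates some such comparison by more than $\delta_0$. The same problem thus works for all $\delta\le\delta_0$. ∎

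## Appendix C. Proofs of Theorems 5.1 and 5.2

### C.1 Proof of Theorem 5.1

Let $z^\star$ denote a minimizer of $R_\pi$ on $Z$. It lies in $\Gamma$ and in the closure of $\Omega_\pi$, so $m_\pi(z^\star)\in I_c$. Clearly (a) implies (b).

**(c) implies (a).** Take a fair classifier, and project each group's metric value onto $I_c$. Projection does not increase differences. By the intermediate value theorem, each group attains its projected value on the segment from its current point to its $z^\star$, with no larger risk. Condition (c) replaces that point by a thresholding rule.

**(b) implies (c).** Put $\ell=m_\pi(z)$. Assume first that $\ell\in I_c^0$, say $\ell=m_{\pi'}(z')$ with $z'\in\Omega_{\pi'}$. We may replace $z$ by a minimizer of $R_\pi$ on $Z\cap\{m_\pi=\ell\}$.

Let $[z_-,z_+]$ be the chord of $Z$ on which $R_\pi=R_\pi(z)$. Let $Z'\subseteq Z$ be the convex hull of $\mathbf 0,z_-,z_+,z^\star$ and their reflections under $w\mapsto\mathbf 1-w$. Its upper boundary $\Gamma'$ has at most four edges.

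Using (F4), form two groups. The first has mass $p$, base rate $\pi$ and ROC curve $\Gamma'$. The second has mass $1-p$, base rate $\pi'$, and the ROC curve with vertices $\mathbf 0,z',\mathbf 1$. The point $z'$ is the unique minimizer of its risk.

The pair $(z,z')$ is fair. By (b), some fair pair of thresholding rules $(w_p,w'_p)$ has no larger total risk. It follows that $R_\pi(w_p)\le R_\pi(z)$, and that $w'_p\to z'$ as $p\to0$. A limit point $w$ of $w_p$ therefore satisfies
$$w\in\Gamma',\qquad m_\pi(w)=\ell,\qquad R_\pi(w)\le R_\pi(z).$$

By the minimality of $z$, the point $w$ lies on the chord. We show that $w\in\Gamma$.

- If $w$ is an endpoint, it is a boundary point of $Z$ with $v\ge u$, so $w\in\Gamma$.
- Otherwise, the functional from (F2) that $w$ maximizes on $Z'$ is constant on the chord. Up to an additive constant, it is then a positive multiple of $-R_\pi$. Since $z^\star\in Z'$, the point $w$ minimizes $R_\pi$ on $Z$, and again $w\in\Gamma$.

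It remains to treat $\ell\in I_c\setminus I_c^0$. If $m_\pi(z^\star)=\ell$, take $w=z^\star$. Otherwise, every level strictly between $\ell$ and $m_\pi(z^\star)$ lies in $I_c^0$ and is attained on $[z,z^\star]$. By the preceding argument, it is attained on $\Gamma_z$. Since $\Gamma_z$ is compact, $\ell$ is attained there too. ∎

### C.2 Proof of Theorem 5.2

**Sufficiency.** Applied to the diagonal, (B) and (C) give $m_\pi\ge m_0$ there. Monotonicity then gives $I_c\subseteq[m_0,\infty)$.

Let $z\in Z$ have $m_\pi(z)\in I_c$. By Lemma A.1, $\Gamma_z$ contains a point vertically above or equal to $z$. Its metric is at least $m_\pi(z)$. The set $\Gamma_z$ also contains a point with metric at most $m_\pi(z)$:

- If $z\notin\Omega_\pi$, it contains $\mathbf 0$ or $\mathbf 1$, whose metric is $m_0$.
- If $z\in\Omega_\pi$, the line of equal risk through $z$ joins the left edge to the top edge. Both ends of its chord in $Z$ lie on $\Gamma_z$. By (C), one of them has metric at most $m_\pi(z)$.

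By (F3) and the intermediate value theorem, condition (c) of Theorem 5.1 holds.

**Necessity of (C).** Suppose a segment as in (C) contains points $z_-,z,z_+$, in this order, with
$$m_\pi(z)<\min\{m_\pi(z_-),m_\pi(z_+)\}.$$
By continuity, we may assume that the segment avoids the corners of the square and that $z_\pm$ are interior points. We may also choose $z$ to minimize $m_\pi$ on $[z_-,z_+]$. Choose $c$ so that $R_\pi$ is constant on the segment. Then $z\in\Omega_\pi$.

For small $h>0$, the polygon with vertices
$$\mathbf 0,\quad z_-+(0,h),\quad z_++(0,h),\quad\mathbf 1$$
is an ROC curve $\Gamma$ with $z\in Z$. The set $\Gamma_z$ consists of the raised segment and two pieces within $O(h)$ of $z_\pm$. On the raised segment, $m_\pi>m_\pi(z)$ by strict monotonicity. On the other two pieces, the same inequality holds by continuity. Thus (c) fails at this cost.

**Necessity of (B).** Write $g_0(\pi)=m_\pi(\mathbf 0)$ and $g_1(\pi)=m_\pi(\mathbf 1)$. The better constant classifier lies in the closure of $\Omega_\pi$, so
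$$g_0(\pi')\in I_c\ \text{ for }\pi'\le c,\qquad g_1(\pi')\in I_c\ \text{ for }\pi'\ge c.\tag{4}$$

Fix $\pi$ and take a perfectly predictable group. Its ROC curve is the union of the left and top edges. Choose $u_*\in(0,1)$ with $m_\pi(u_*,1)>g_0(\pi)$. Every thresholding rule with metric below $g_0(\pi)$ then has false positive rate above $u_*$, and so has risk at least $c(1-\pi)u_*$.

The points $(u,0)$ with $0<u\le u_*/2$ have metric below $g_0(\pi)$. For all $c$ close enough to one, each has risk below $c(1-\pi)u_*$. By (c), none of their metric values lies in $I_c$. These values fill an interval immediately below $g_0(\pi)$, while $I_c$ contains $m_\pi(0,1)>g_0(\pi)$. Therefore
$$\inf I_c\ge g_0(\pi)\qquad\text{for all $c$ close enough to one.}$$

By (4), $g_0(\pi')\ge g_0(\pi)$ for all $\pi,\pi'$, so $g_0$ is constant. Also $g_1(\pi')\ge g_0$ for $\pi'$ close to one. Exchanging the labels shows that $g_1$ is constant and that $g_0\ge g_1$. This proves (B). ∎

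## Appendix D. Verification of Table 1

We begin with disjoint groups. Let $r=\pi v+(1-\pi)u$, and normalize each group to have mass one.

**Acceptance rate, TPR, FPR and average odds.** These are nondecreasing in both $u$ and $v$. By Lemma A.1, the upward and leftward rays from $z$ meet $\Gamma_z$, at points whose metric values bracket $m_\pi(z)$. Condition (c) follows from (F3).

**Balanced accuracy, G-mean and $\kappa$.** The functions $(1+v-u)/2$ and $\sqrt{v(1-u)}$ are concave, weakly monotone, and satisfy (B). Cohen's
$$\kappa=\frac{2\pi(1-\pi)(v-u)}{\pi+(1-2\pi)r}$$
vanishes on the diagonal. It is linear-fractional with a positive denominator, and hence quasi-concave. Its derivatives in $v$ and $-u$ have the signs of $\pi+(1-2\pi)u$ and $\pi+(1-2\pi)v$, which are positive. Theorem 5.2 applies to all three.

**$F_1$.** Here $I_c=[0,1]$, and level $\ell$ is the line $(2-\ell)\mathrm{TP}=\ell(\pi+\mathrm{FP})$. It meets the left edge. Along it, the derivative of the risk in $\mathrm{FP}$ is $(2c-\ell)/(2-\ell)$.

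If $c\ge1/2$, moving toward the left edge does not increase the risk, and Lemma A.1(ii) gives (c). If $c<1/2$, choose $2c<\ell<2\pi/(1+\pi)$ and a perfectly predictable group. The only thresholding rule at level $\ell$ is on the left edge. Every other point at that level has smaller risk, so (c) fails.

**Accuracy.** At $c=1/2$ we have $I_c=[1/2,1]$. Thresholding rules attain every accuracy between $1/2$ and the maximum, and accuracy determines the risk. So (c) holds.

For $c>1/2$, take a perfectly predictable group with $\pi=1/4$, and level $1/2$, which lies in $I_c$ by (4). A thresholding rule at this level has $\mathrm{FP}=1/2$ and risk $c/2$. The classifier with $\mathrm{FP}=\mathrm{FN}=1/4$ has smaller risk. The case $c<1/2$ is symmetric.

**Matthews correlation.** This equals $(v-u)\sqrt{\pi(1-\pi)/(r(1-r))}$, extended by zero at $\mathbf 0$ and $\mathbf 1$. Above the diagonal, its logarithmic derivative in $v$ is
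$$\frac1{v-u}-\frac{\pi(1-2r)}{2r(1-r)}>0,$$
because $r\ge\pi(v-u)$. By label symmetry, it strictly decreases in $u$ there.

Take $\pi=c$. The line $v-u=1/4$ has constant risk, and along it the metric has a strict interior minimum at $r=1/2$. The proof of the necessity of (C) shows that (c) fails at this cost.

**Overlapping groups.** The first row has the form (1). Average odds is excluded by Remark 4.5. Every remaining metric strictly increases along every $d_\alpha$ on $\mathcal O_c$, so Corollary 4.4 excludes it. ∎

## Appendix E. Multi-class Labels

Let $Y,\widehat Y\in\{1,\dots,M\}$ with $M\ge3$, and use the misclassification risk. Every label has positive probability in every cell. Confusion matrices have labels as rows and predictions as columns. The analogue of thresholding is an *offset rule*, whose predictions lie in
$$\arg\max_j\ \{P(Y=j\mid X=x,A=a)+t_{a,j}\}.$$
Ties may be broken at random, depending on $x$.

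Let $m$ be vector-valued, scale-invariant, continuous on matrices with positive row sums, and real-analytic on positive matrices. Call it *symmetric* if parity between two matrices is preserved when the classes are renamed in both.

**Theorem E.1.** *Let $m$ be symmetric. Under exact parity of $m$, offset rules are optimal in every problem with overlapping groups if and only if $m$ depends only on the distribution of $Y$ and the distribution of $\widehat Y$ within the group.*

*Proof.* **Sufficiency.** In each cell, maximize accuracy while keeping the distribution of $\widehat Y$ fixed. This is an optimal transport problem from the posterior vector $\eta$ to the finite set of classes, with cost $-\eta_j$. By Kantorovich duality [14, Theorem 5.10], an optimal coupling exists and is concentrated on $\arg\max_j(\eta_j+t_j)$ for some $t$. Unused classes receive very negative offsets. The replacement preserves every group's metric.

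**Necessity.** Let $D$ be the linear space of matrices $e$ with zero row sums for which the directional derivative $\partial_em$ vanishes on all positive matrices. Let $\mathcal O$ be the open convex cone of positive matrices whose diagonal entry is strictly largest in each column. By analyticity, every $e\notin D$ with zero row sums is blocked in $\mathcal O$.

Lemmas B.1 and B.2 hold with $\mathcal K=\mathcal O$. The only change is that an anchor has one featureless cell per column, on which the corresponding class is the unique best prediction.

Take a target cell where $\eta$ is uniform on the simplex. Let $\mathrm{Id}$ be the identity matrix, so that $\langle\mathrm{Id},\theta\rangle$ is the correctly classified mass. Let $W\in D^\perp$ be such that $V=\mathrm{Id}+W$ has distinct columns $V_j$. The rule
$$f_W(\eta)=\arg\max_j\ \eta^\top V_j$$
is the almost surely unique maximizer of $\langle V,\theta(f)\rangle$.

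*Step 1: $f_W$ is an offset rule.* Apply Lemma B.2 with reference $f_W$, excluding the attainable deviations at distance at least $\varepsilon$ from $D$. By hypothesis, some fair offset rule has risk at most that of the reference. It cannot gain on the anchors. On the target it is therefore at least as accurate as $f_W$, and its deviation is within $\varepsilon$ of $D$.

Its offsets may be taken in $[-1,0]^M$, and the confusion matrix is continuous in them. Letting $\varepsilon\to0$ gives an offset rule $g$ with
$$\theta(g)-\theta(f_W)\in D,\qquad \langle\mathrm{Id},\theta(g)-\theta(f_W)\rangle\ge0.$$
Hence $\langle V,\theta(g)\rangle\ge\langle V,\theta(f_W)\rangle$, and $g=f_W$ almost surely.

*Step 2: the form of $W$.* For small $W$, every two decision regions of $f_W$ share a facet inside the simplex, as they do at $W=0$. Let $\mathbf u_j$ be the unit vectors and $\mathbf u=\sum_j\mathbf u_j$. Comparing each facet with that of the offset rule gives
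$$V_j-V_k\in\lambda_{jk}(\mathbf u_j-\mathbf u_k)+\mathbb R\mathbf u,\qquad \lambda_{jk}=\lambda_{kj}.$$
Summing around three distinct classes $j,k,l$ shows that
$$(\lambda_{jk}-\lambda_{lj})\mathbf u_j+(\lambda_{kl}-\lambda_{jk})\mathbf u_k+(\lambda_{lj}-\lambda_{kl})\mathbf u_l\in\mathbb R\mathbf u.$$
The coordinates of this vector sum to zero, so it vanishes. Thus all $\lambda_{jk}$ agree. By scaling, every $W\in D^\perp$ has the form
$$W_{yj}=\lambda\,I(y=j)+b_y+h_j.$$

*Step 3: $\lambda=0$.* Symmetry makes $D^\perp$ invariant under renaming the classes. Averaging $W$ over all renamings gives $\lambda\,\mathrm{Id}$ plus a constant matrix. Constant matrices lie in $D^\perp$. So if $\lambda\ne0$, then $-2\,\mathrm{Id}\in D^\perp$.

Step 1 would then make $\arg\min_j\eta_j$ an offset rule. This is impossible, because an offset rule that predicts class $j$ with positive probability also predicts it near the vertex $\mathbf u_j$.

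Therefore every $W\in D^\perp$ has the form $b_y+h_j$. Equivalently, $D$ contains every matrix with zero row and column sums. Hence $m$ is constant on positive matrices with given row and column sums, and continuity extends this to its whole domain. ∎
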